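# The Length of the Walk in Smallest-Enclosing-Ball Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pivoting algorithm of Fischer, Gärtner and Kutz finds the smallest enclosing ball of a point set by moving the center of a shrinking ball along a polygonal path. We ask how long this path is, compared with the optimal radius $r$. In the plane it is never longer than $2r$. In three dimensions there are sets of $n$ points on which every run, from every starting point and under every dropping rule, has length $\Omega(\sqrt n)\,r$. This is tight: for points in general position in any fixed dimension, suitable drops give length $O(\sqrt n)\,r$. Under the dropping rule of the published implementation, and from a suitable starting point, $O(d)$ points in $\mathbb R^d$ can force length $\Omega(2^{d/2}/d^3)\,r$.

The length is also the growth factor of that implementation's stability threshold. In exact arithmetic and with no other tolerance, a threshold $\varepsilon$ and a walk of length $L$ leave an error of at most $2\varepsilon L$ in squared distance. The threshold $2^{-d/2}$ can produce a ball of constant radius that misses an input point by $\Omega(d^{-4})$.

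## 1 Introduction

The algorithm of Fischer, Gärtner and Kutz [1] is a standard method for computing the smallest enclosing ball of a point set in high dimensions. Following an idea of Hopp and Reeve [2], it deflates a ball that contains all points. The center walks towards the circumcenter of a set of boundary points, which gains a point when the walk is stopped and loses one when the center lies in its affine hull.

Work on the complexity of such methods has counted iterations. De Loera, Haddock and Rademacher [3] gave an exponential lower bound for Wolfe's related algorithm. Disser and Mosis [4] recently transferred many simplex lower bounds to Wolfe's algorithm and obtained one for the Lawson–Hanson algorithm. These results do not bound from below the distance traveled, because a Klee–Minty cube [5] can be made as small as one likes. Path lengths have been studied for steepest descent and gradient methods [6, 7], but the walk of [1] is not a steepest descent.

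In this paper we ask how far the center walks. It starts within distance $r$ of its goal, where $r$ is the optimal radius, and every step shrinks the ball, so one might expect a total length of $O(r)$. The question matters for the implementation in [1], which refuses to be stopped by points within distance $\varepsilon$ of the current affine hull. Such a point can leave the ball at a rate proportional to $\varepsilon$ per unit of length. The length therefore plays the part that the growth factor plays in Gaussian elimination [8]. We know of no earlier bound on the length or on this error.

The expectation is correct in the plane and wrong from dimension three on. We construct $n$ points in $\mathbb R^3$ on which *every* run has length $\Omega(\sqrt n)\,r$ (Theorem 1). For points in general position in $\mathbb R^d$, every start admits a run of length at most $2^{d+1}\sqrt n\,r$ (Theorem 2). So the best dropping rule has worst-case length $\Theta(\sqrt n)\,r$ on such inputs in each fixed dimension $d\ge3$.

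The implementation always drops the point with the most negative coefficient. With this rule and a suitable start, $3d-3$ points can force length $\Omega(2^{d/2}/d^3)\,r$, and the threshold is amplified by $\Omega(2^{d/2}/d^4)$ (Theorem 3). The latter statement concerns exact arithmetic with the stability threshold as the only tolerance, and $\varepsilon\le 2^{-d/2}$. It is a worst-case statement and does not contradict the experiments in [1].

Both lower bounds make the center zigzag almost perpendicularly to the direction in which the radius falls. In high dimensions we produce the zigzag by repeated folding, as in the constructions of Goldfarb [9] and of Ben-Tal and Nemirovski [10]. The upper bound needs a linear number of drops in fixed dimension. Larman's linear bound [11] concerns undirected paths. The argument of Kalai and Kleitman [12] adapts to monotone paths but loses logarithmic factors. We combine their use of reachable facets with a doubling step.

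## 2 Sketch of the Walk

This section recalls the algorithm and explains where the square root comes from.

**Basics.** Let $S$ be a set of $n$ points in $\mathbb R^d$. The algorithm maintains an affinely independent *support* $T\subseteq S$ and a ball with center $c$ and radius $R$ that encloses $S$ and has $T$ on its boundary. It starts with any point of $S$ as $c$ and with a point farthest from it as the support. The initial radius is thus $R_0\le2r$.

The algorithm stops when $c\in\operatorname{conv}(T)$. Otherwise, if $c\in\operatorname{aff}(T)$, it drops a point of $T$ whose affine coefficient in $c$ is negative. It then walks towards the circumcenter $\operatorname{cc}(T)$ until it arrives or a further point reaches the boundary. This *stopper* joins $T$. We write $L$ for the total length of the walk.

We use three facts from [1, Lemmata 3–5].

- The target $\operatorname{cc}(T)$ is the orthogonal projection of $c$ onto $\operatorname{aff}(T)$, and $T$ stays on the boundary during the walk.
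- Only a point $p$ *in front* of $\operatorname{aff}(T)$, meaning $\langle p-\operatorname{cc}(T),\,c-\operatorname{cc}(T)\rangle>0$, can be a stopper.
- A point that has just been dropped is not in front.

The set $S$ is in *general position* if the circumsphere of an affinely independent subset never contains a further point of $S$. In that case the radius strictly decreases after every drop. We call a state with $c\in\operatorname{aff}(T)$ a *rest*.

**Lemma 1.** *Let $(T,c)$ be a rest with radius $R$ and affine coefficients $\lambda_p$. For any ball with center $c'$ and radius $R'$, put $\sigma_p=R'^2-\|p-c'\|^2$. Then*
$$R'^2=R^2+\|c'-c\|^2+\sum_{p\in T}\lambda_p\sigma_p .\tag{1}$$

*Proof.* Expanding $p-c'=(p-c)+(c-c')$ gives $\sum_p\lambda_p\|p-c'\|^2=R^2+\|c'-c\|^2$. □

If we let $q$ move into the ball and keep $T\setminus\{q\}$ on the boundary, then $\lambda_q$ is the initial rate of change of $R^2$ per unit of $\sigma_q$. In particular, $q$ may be dropped exactly when this motion initially shrinks the ball.

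**Legs.** The rests cut a run into *legs*. During a leg the support only grows.

**Lemma 2.** *A run with $P$ drops has length $L\le\sqrt{3(P+1)}\;r$.*

*Proof.* Let $h$ be the distance from $c$ to $\operatorname{aff}(T)$. It decreases at unit speed during a walk, and an insertion cannot increase it. So $h$ is always at least the remaining length of the current leg. During a walk, $R^2$ is $h^2$ plus the squared circumradius of $T$, and hence falls at rate $2h$. A leg of length $\ell$ therefore lowers $R^2$ by at least $\ell^2$. The squared lengths of the $P+1$ legs sum to at most $R_0^2-r^2\le3r^2$. The Cauchy–Schwarz inequality gives the claim. □

**Proposition 1.** *In the plane, every run has length $L\le R_0\le 2r$.*

*Proof.* A drop occurs only when $T$ is an obtuse triangle, and it removes the obtuse vertex. The preceding stopper was in front, so its coefficient is nonnegative and it is not that vertex. Thus the preceding walk used a short side of the triangle, and the next walk uses the longest side. Both are chords of the current circle, and the longer chord is closer to $c$. Hence $h$ never increases from the end of one walk to the beginning of the next. It starts at $R_0$ and decreases at unit speed. □

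By Lemma 2, a long walk needs many legs, each of which lowers the radius very little. The extreme case is a zigzag whose $P$ legs each move sideways by about $P^{-1/2}$ and forwards by about $P^{-1}$. We now force such a zigzag.

## 3 Fixed Dimension in Detail

**A planar zigzag.** Fix an integer $m\ge16$, and put $\eta=1/(2m)$, $\delta=\sqrt\eta/2$ and $z_j=3/2-j\eta$. For $0\le j\le m$, define affine functions of $w=(y,z)$ by
$$g_j(w)=z^2-(z-z_j)^2+(-1)^j\,\frac{\eta^2}{2\delta}\,y ,$$
and put $u_j=((-1)^{j+1}\delta,\;z_j)$.

**Lemma 3.**

(i) *On the open segment $u_ju_{j+1}$, the maximum of the $g_i$ is attained exactly by $g_j$ and $g_{j+1}$. The norm $\|w\|$ has negative derivative along the whole closed segment, directed from $u_j$ to $u_{j+1}$.*

(ii) *For $0<j<m$, the maximum at $u_j$ is attained exactly by $g_{j-1},g_j,g_{j+1}$. Along the third edge at $u_j$, where $g_{j-1}=g_{j+1}>g_j$, the norm has positive derivative.*

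*Proof.* Among the indices of one parity, the largest $g_i$ is the one with $z_i$ nearest to $z$. For $z_{j+1}<z<z_j$ these are the indices $j$ and $j+1$. Substitution shows that $g_j=g_{j+1}$ at both $u_j$ and $u_{j+1}$. With $e=u_{j+1}-u_j$ we have $\langle w,e\rangle\le2\delta^2-\eta z<0$ on the segment, since $z\ge1$.

At $z=z_j$, the indices $j-1$ and $j+1$ tie. The third edge is the ray $z=z_j$, $(-1)^{j+1}y>\delta$, along which $|y|$ grows. □

**Three clusters.** Use coordinates $(x,y,z)$ in $\mathbb R^3$. Let $\alpha=\sqrt3/2$ and
$$A=(\alpha,0,0),\qquad B=(-\alpha,0,0),\qquad C=(0,0,3/2).$$
This is an equilateral triangle of circumradius 1. Let $a_j\in\mathbb R^3$ be the vector with $-2\langle a_j,(0,w)-A\rangle=g_j(w)$ for all $w$.

The *cluster at $A$* consists of the points $p_j=A+\omega a_j$ and of a *guard* $A+\omega K(C-B)$. Here $K$ is large in terms of $m$, and then $\omega$ is small. The clusters at $C$ and $B$ are its images under the rotations of order three that permute $A,B,C$. In particular, the guard at $B$ is $b=B+\omega K(A-C)$.

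Finally, we move all points by $O(\omega^2)$ into general position. This affects none of the estimates below. The resulting set has $n=3(m+2)$ points.

**Theorem 1.** *For every multiple $n\ge54$ of three, there is a set of $n$ points in general position in $\mathbb R^3$ on which every run has length $L\ge\frac13\sqrt n\;r$, whatever its starting point and whichever points it drops.*

*Proof.* We fix $m$ and $K$ and let $\omega\to0$. By symmetry, we may assume that the run starts in the cluster at $C$. All centers that we consider have $x=O(\omega)$, $|y|\le\delta+o(1)$ and $1\le z\le3/2+o(1)$.

For a vertex $V$ of the triangle,
$$\|c-V-\omega a\|^2=\|c-V\|^2-2\omega\langle a,c-V\rangle+O(\omega^2).$$
For the guard at $B$, the middle term is $\omega K(3z-3/2)$, and for the guard at $A$ it is the negative of this, both up to $O(\omega^2)$. So for large $K$, the point $b$ is the farthest of its cluster, and the guard at $A$ is nearer than every $p_j$. The cluster at $C$ is well inside the ball. Only $b$ and the $p_j$ can therefore enter the support.

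At $w=(0,3/2)$ the unique maximum is $g_0$, so the first support is $\{p_0\}$ or $\{b\}$. The difference of the squared distances to these two points is $O(\omega)$. As the center walks towards one of them, this difference changes at rate $\sqrt3+o(1)$. The other point thus stops the walk after a distance $O(\omega)$, and the support becomes $\{b,p_0\}$.

Write $c=(\omega\xi,w)$ from now on. Then
$$\frac{\|c-p_j\|^2-\|c-b\|^2}{\omega}=g_j(w)-g(w)-4\alpha\xi+O(\omega),\qquad \|c-b\|^2=\alpha^2+\|w\|^2+O(\omega),$$
where the affine function $g$ does not depend on $j$. The left-hand sides are an affine and a quadratic function of $(\xi,w)$, and their coefficients converge.

The gradients of three consecutive $g_j$ are affinely independent. Hence, for supports consisting of $b$ and up to three consecutive $p_j$, the equidistant flats and the minimizers of the radius on them converge too. In the limit, $w$ moves towards the point nearest to the origin at which the $g_j$ of the support agree, and is stopped when another $g_j$ catches up.

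This limit walk descends along $y=0$ until $g_1$ catches up, at the midpoint of $u_0u_1$. By Lemma 3 it then continues to $u_1$.

At a vertex $u_j$, the support is $\{b,p_{j-1},p_j,p_{j+1}\}$. By Lemmata 1 and 3, $p_{j-1}$ has a negative coefficient, while $p_j$ and $p_{j+1}$ have positive ones. To find the sign for $b$, note that the line of points equidistant from $p_{j-1},p_j,p_{j+1}$ converges to the line through $A$ and $(0,u_j)$. On that line, $b$ moves into the ball when the center moves away from $A$, which increases the radius. So $b$ has a positive coefficient, the drop of $p_{j-1}$ is forced, and the walk continues to $u_{j+1}$.

These are finitely many strict conditions, so for small $\omega$ every run takes the same steps. It traverses $m-2$ complete segments, each longer than $2\delta=1/\sqrt{2m}$ in the limit. Finally, $r\to1$, and $(m-2)/\sqrt{2m}>\frac13\sqrt{3(m+2)}$ for $m\ge16$. □

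The same set works in every dimension $d\ge3$, since the center stays in $\operatorname{aff}(S)$.

**Short runs.** A *pivot* is a drop together with the leg that follows it. Ties between stoppers, if any, are broken by a fixed order. Every stopper of a pivot belongs to the support of the rest at which the pivot ends.

Let $H\subseteq T$. A pivot *holds* $H$ if it drops no point of $H$. A rest is *$H$-final* if no point outside $H$ has a negative coefficient. By (1), an $H$-final rest has the least radius among all balls that enclose $S$ and have $H$ on their boundary.

**Lemma 4.** *Let $S$ be in general position, let $H$ be contained in the support of a rest, and let $j=d+1-|H|$. Then an $H$-final rest can be reached by at most $c_j|S\setminus H|$ pivots that hold $H$, where $c_j=(4^j-1)/3$.*

*Proof.* We use induction on $j$, for all point sets at once. If $j=0$, the support equals $H$ and there is nothing to do. Let $j\ge1$.

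Consider a rest $v$ whose support contains $H$ and a further point $x$. Let $t(v,x)$ be the least number of pivots holding $H\cup\{x\}$ that lead from $v$ to an $(H\cup\{x\})$-final rest. Let $U(v,x)$ be the set of points outside $H$ that occur in the support of some rest reachable by at most $t(v,x)$ such pivots, including $v$ itself. We claim that
$$t(v,x)\le c_{j-1}|U(v,x)|.\tag{2}$$
Indeed, deleting the points outside $H\cup U(v,x)$ removes no stopper from any sequence of at most $t(v,x)$ such pivots. These sequences are therefore the same in the reduced instance. Being final depends only on the support. If (2) failed, induction on the reduced instance would give a sequence shorter than $t(v,x)$.

For a point $y$, let $\mu(y)$ be the least radius of a ball that encloses $S$ and has $H\cup\{y\}$ on its boundary. We proceed in phases.

A phase begins at a rest $v_1$ that is not $H$-final, with any support point $x_1\notin H$. Given $v_i$ and $x_i$, put $U_i=U(v_i,x_i)$ and choose $x_{i+1}\in U_i$ with the least value of $\mu$. Go, in at most $t(v_i,x_i)$ pivots, to a rest $v_{i+1}$ whose support contains $x_{i+1}$. Repeat this as long as $|U_{i+1}|>2|U_i|$.

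At the first $i$ with $|U_{i+1}|\le2|U_i|$, go to an $(H\cup\{x_{i+1}\})$-final rest in $t(v_{i+1},x_{i+1})$ pivots. If this rest is $H$-final, we are done. Otherwise, end the phase with one more pivot holding $H$.

By (2), the number of pivots in the phase is at most
$$c_{j-1}\bigl(|U_1|+\dots+|U_i|+|U_{i+1}|\bigr)+1\le(4c_{j-1}+1)\,|U_i|=c_j|U_i|.$$
After the extra pivot, the radius is less than $\mu(x_{i+1})$, and hence less than $\mu(y)$ for every $y\in U_i$. No point of $U_i$ can occur again in a support containing $H$. The sets $U_i$ charged by different phases are thus disjoint, which proves the lemma. □

**Theorem 2.** *Let $S$ be a set of $n\ge3$ points in general position in $\mathbb R^d$. From every starting point, there is a run with at most $(4^{d+1}-1)n/3$ drops and of length $L\le2^{d+1}\sqrt n\;r$.*

*Proof.* Apply Lemma 4 with $H=\emptyset$ at the first rest, and then Lemma 2. □

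## 4 The Implementation

The implementation in [1, Section 4] drops the point with the most negative coefficient. It computes the target of a walk as the projection of $c$ onto $\operatorname{aff}(T)$, and it admits no stopper closer than $\varepsilon$ to $\operatorname{aff}(T)$. We study these choices in exact real arithmetic. The implementation has a second tolerance, for nearly simultaneous stoppers, which we set to zero.

**The stability threshold.** Points can now leave the ball, so we need two conventions. First, $R^2$ decreases by the same amount as the squared distances from $c$ to the points of $T$. These all change equally, because the walk is orthogonal to $\operatorname{aff}(T)$. Second, an admissible point that is in front and already outside the ball stops the walk at once.

**Proposition 2.** *Whichever points are dropped, after a walk of length $L$ every $p\in S$ satisfies $\|p-c\|^2\le R^2+2\varepsilon L$. If the algorithm stops, then $R\le r$.*

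*Proof.* Let $\pi$ be the target and $u$ the unit direction of a walk. The *excess* $\|p-c\|^2-R^2$ changes at rate $-2\langle p-\pi,u\rangle$. This rate is positive only if $p$ is in front, and it is at most twice the distance from $p$ to $\operatorname{aff}(T)$. So a nonnegative excess grows only while $p$ is inadmissible, and then at rate at most $2\varepsilon$.

A point enters $T$ with nonnegative excess and keeps that excess while it is in $T$. At termination, $c=\sum\lambda_pp$ is a convex combination of $T$. For the optimal center $c^*$ we obtain
$$r^2\ge\sum\lambda_p\|p-c^*\|^2\ge\sum\lambda_p\|p-c\|^2\ge R^2 .\qquad\square$$

Both the length and the error can be exponentially large.

**Theorem 3.** *Let $d\ge20$ and $0<\varepsilon\le2^{-d/2}$. There are a set of $3d-3$ points in $\mathbb R^d$ with $3\le r<4$ and a starting point in it such that, if the point with the most negative coefficient is always dropped,*

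(i) *the algorithm without a threshold walks a distance $\Omega(2^{d/2}/d^3)$;*

(ii) *the algorithm with threshold $\varepsilon$ stops with a ball that misses an input point by a distance $\Omega(2^{d/2}\varepsilon/d^4)$.*

*The implied constants are absolute.*

No admissible point is ever outside the ball in this example, so it does not depend on our conventions. We prepare the proof in three steps.

**Two poles.** We start with the poles $(\pm3,0)\in\mathbb R\times\mathbb R^{d-1}$. A *constraint* $\langle v,w\rangle\ge\beta$ on $\mathbb R^{d-1}$, with $\|v\|\le2$ and $|\beta|\le1/10$, is represented by the point
$$(\chi,v),\qquad \chi=\sqrt{9+2\beta-\|v\|^2}.$$

**Lemma 5.** *Let $T$ consist of both poles and the points of some constraints $\langle v_a,w\rangle\ge\beta_a$. Then $c=(0,w)$ and $R^2=9+\|w\|^2$, and the following hold.*

(i) *The point of any constraint has excess $2(\beta-\langle v,w\rangle)$. Its distance from $\operatorname{aff}(T)$ is the distance of $v$ from the span of the $v_a$.*

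(ii) *The walk heads for the point nearest to the origin at which the constraints of $T$ are tight.*

(iii) *At a rest, $w=\sum\lambda_av_a$. Both poles have positive coefficients if $\sum|\lambda_a|\le1/3$.*

*Proof.* The excess follows by expansion. The affine hull of $T$ is the product of the first axis with the span of the $v_a$. This gives the rest of (i), as well as (ii) and the formula for $w$. The poles have coefficients $\frac12-\frac12\sum\lambda_a(1\pm\chi_a/3)$, and $0<\chi_a<3.1$. □

**A folded path.** Let $k=d-3$ and
$$\gamma=\frac1{20k},\quad \zeta=\gamma^2,\quad \eta=\zeta2^{-k},\quad s=\gamma\eta,\quad s_0=2^{k/2}s,\quad \theta=1+2\gamma .$$
Since $k\ge17$, we have $2^{k/2}\ge1/\gamma$, and so $\eta\le s_0$. Also $\theta^{k+1}<1.2$. We write the points of $\mathbb R^{d-1}$ as
$$w=\bigl(s_0x_0,\;sx_1,\dots,sx_{k-1},\;s(x_k+1),\;z\bigr).$$
The coordinate $x_0$ is the one that will zigzag, and it is stretched by $2^{k/2}$ relative to the other $x_i$.

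For $1\le j\le k$, *level $j$* consists of three constraints, called *rising*, *middle* and *falling*. Together they say that $x_{j-1}\le f_j(x_j)$, where
$$f_j(x)=\min\bigl\{\,x,\;\;2^{j-1}-\tfrac14+\gamma(x-2^{j-1}),\;\;2^j-x\,\bigr\}.$$
Level $k+1$ is the single *drive* constraint $x_k+(z-2\zeta)/\eta\ge0$.

We multiply each slack of level $j$ by $s\theta^j$ to obtain its form $\langle v,w\rangle-\beta$. Then $\|v\|<2$. The middle constraints halve the change of slope at each fold, which is why such nearly equal weights can steer the dropping rule.

Let $\Gamma$ be the polygonal path
$$x_k=t,\qquad x_{j-1}=f_j(x_j)\quad(1\le j\le k),\qquad z=2\zeta-\eta t,\qquad -1\le t\le2^k-\tfrac12 .$$
On $\Gamma$ we have $|x_i|\le2^i$, $z>\zeta$ and $\|w\|\le3\zeta$.

**Lemma 6.** *At each interior vertex of $\Gamma$, exactly one level has two tight constraints, and their slopes differ by $1\pm\gamma$. Every other level up to $k$ has one tight constraint, of slope $\pm1$. On each edge, $|dx_i/dt|\in\{\gamma,1\}$ for all $i$, and $e=dw/dt$ satisfies $\gamma s_0\le\|e\|\le2s_0$. If $t$ is at least $1/3$ away from all integers, then $|dx_0/dt|=1$.*

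*Proof.* The function $f_j$ agrees with the tent $\min\{x,2^j-x\}$ outside the *window* $|x-2^{j-1}|<1/3$. Inside the window it has two breakpoints, and its values lie within $1/3$ of $2^{j-1}$. Tents preserve the distance to the nearest integer. So no level is in its window if $t\le2/3$, or if $t$ is at least $1/3$ away from all integers.

Otherwise, $t$ is within $1/3$ of an odd multiple of $2^{j-1}$, for a unique $j\le k$. The same then holds for $x_k,\dots,x_j$. Hence the levels above $j$ avoid their windows, while $x_j$ crosses its window at unit speed. Moreover, $x_{j-1}$ is within $1/3$ of $2^{j-1}$, and all lower coordinates lie in $[0,1/3)$. So the lower levels avoid their windows too.

This proves the claims about slopes and speeds. Finally, $\gamma^2s_0^2\le\|e\|^2\le s_0^2+ks^2+\eta^2\le3s_0^2$. □

Each constraint is tight somewhere on $\Gamma$, so $|\beta|\le6\zeta$ and Lemma 5 applies.

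We will use the following estimate several times. Let $w$ lie on $\Gamma$, with last coordinate $z$. Let $e$ be any direction with $|dx_i|\le1$ for all $i$ and $dz=-\eta\,dx_k$. Then
$$\bigl|\langle w,e\rangle+\eta z\,dx_k\bigr|\le s_0^2+2^{k+1}s^2=3\gamma^2\eta\zeta .\tag{3}$$
In particular, $\|w\|$ has negative derivative all along $\Gamma$.

**The dropping rule.**

**Lemma 7.** *At an interior vertex of $\Gamma$, let $T$ consist of the poles and the $k+2$ tight constraints. The unique most negative coefficient belongs to the constraint whose release continues $\Gamma$.*

*Proof.* Let $j$ be the level with two tight constraints, and put $\varphi=\eta z$. By Lemma 5(iii), the coefficient of a constraint of level $i$ is $\nu/(s\theta^i)$. Here $\nu$ is the rate of change of $\|w\|^2/2$ per unit of its unscaled slack, with all other constraints of $T$ kept tight. We evaluate $\nu$ by Lemma 6 and (3).

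- Releasing a constraint of level $j$ moves forwards or backwards along $\Gamma$, with slack rate $1\pm\gamma$. Forwards, $\nu\le-(1-3\gamma^2)\varphi/(1+\gamma)$. Backwards, $\nu>0$.
- At a level $i$ with $j<i\le k$, the coordinates $x_0,\dots,x_{i-1}$ stay fixed and the others move at unit speed. So $|\nu|\le(1+3\gamma^2)\varphi$.
- At a level $i<j$, the coordinates $x_i,\dots,x_k$ stay fixed and the others move at unit speed. So $|\nu|\le3\gamma^2\varphi$.
- Releasing the drive only raises $z$, and $\nu=\varphi>0$.

The forward constraint beats the higher levels because
$$(1-3\gamma^2)(1+2\gamma)>(1+\gamma)(1+3\gamma^2).$$
It beats the lower levels because $\theta^k<1.2$.

Finally, $\varphi/s\le2\gamma$, so each of these coefficients has absolute value less than $3\gamma$. As $3\gamma(k+2)<1/3$, the poles have positive coefficients. □

*Proof of Theorem 3.* Let $w_1$ be the last point of $\Gamma$. We add two more constraints,
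$$\langle w_1/\|w_1\|,\;w\rangle\ge\|w_1\|\qquad\text{and}\qquad \kappa z\ge\tfrac32\kappa\zeta,\quad\text{where }\kappa=\tfrac12\gamma^22^{k/2}\varepsilon .$$
We call them the *end* and the *stray* constraint. By (3), applied at $w_1$, the slack of the end constraint strictly decreases along $\Gamma$. It is therefore positive until $w_1$ is reached.

The starting point is $(0,w_0)$, where $w_0$ has $x_i=(i+1)\tau$ and $z=3\zeta$, for a sufficiently small $\tau>0$. It stays deep inside every ball below. Together with the poles and the $3k+3$ constraints, this gives $3d-3$ points, and $3\le r<4$.

*Reaching the path.* All constraints are strictly satisfied at $w_0$. So the first support is one pole, and the other pole stops the first walk at once.

Suppose that the support consists of the poles and the rising constraints of the levels $j+1,\dots,k$, where $1\le j\le k$. The target then has
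$$x_j=\dots=x_k=-\frac1{k-j+1},\qquad x_0=\dots=x_{j-1}=z=0 .$$
At the target, the rising constraint of level $j$ has slack at most $-1/k$, and those of the lower levels have slack zero. Their present slacks are positive and at most $\tau$. Hence level $j$ is reached first, after at most a fraction $k\tau$ of the way. The rising constraints thus enter in the order $k,\dots,1$, while $z$ remains close to $3\zeta$.

The next target has $z=0$ and $x_0=\dots=x_k\in(-1,0)$. The drive stops this walk, at a point of the first edge of $\Gamma$ with $t<1/3$.

No other constraint interferes up to here. All $x_i$ lie in $[-1,(k+1)\tau]$, which leaves the middle and falling constraints slack. Also $z\ge2\zeta-\eta$, which leaves the stray constraint slack. Apart from their last coordinates, $w$ and $w_1$ have norm at most $2\gamma\zeta$. Hence $\langle w_1,w-w_1\rangle\ge\zeta^2/2-8\gamma^2\zeta^2>0$, and the end constraint is slack as well.

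*Part (i).* By (3) and Lemma 7, the exact algorithm follows $\Gamma$ until the stray constraint becomes tight, at $t=2^{k-1}$. By Lemma 6, $x_0$ has total variation at least $2^{k-1}/3$ up to then. Therefore
$$L\ge 2^{k-1}s_0/3=\gamma^3\,2^{k/2}/6 .$$

*Part (ii).* We first check that all intended stoppers are admissible. The second pole has distance 6 from the first. Each stopper on the way to $\Gamma$ has an entry of size at least $2^{-k/2}>\varepsilon$ in a coordinate that no earlier $v_a$ involves. This entry is $\theta^j$ for the levels $2\le j\le k$, is $\theta2^{-k/2}$ for level 1, and is $\theta^{k+1}\gamma$ for the drive.

On an edge of $\Gamma$, the point of a constraint has distance $|\langle v,e\rangle|/\|e\|$ from $\operatorname{aff}(T)$. For the constraint that ends the edge at an interior vertex, this is at least
$$\frac{(1-\gamma)s}{2s_0}>2^{-(k+3)/2}\ge\varepsilon .$$
For the end constraint, by (3), it is at least $(\eta\zeta/2)/(3\zeta\cdot2s_0)=2^{-k/2}/(12\gamma)>\varepsilon$.

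For the stray constraint, however, the distance on every edge of $\Gamma$ is at most
$$\frac{\kappa\eta}{\gamma s_0}=\frac\varepsilon2 .$$
So its point is never admitted, and the algorithm follows $\Gamma$ all the way to $w_1$.

There the end constraint enters, with coefficient $\|w_1\|$. The other constraints have coefficient zero and the poles have positive coefficients, so the algorithm stops. The last coordinate of $w_1$ is $\zeta+\eta/2$. The stray point therefore has excess
$$\kappa(\zeta-\eta)\ge\gamma^4\,2^{k/2}\varepsilon/4,$$
and its distance from the returned ball is at least one seventh of this. □

The run in part (ii) has length $O(\gamma^32^{k/2})$. It thus attains the bound of Proposition 2 up to a factor $O(d)$.

**Dropping early.** The long walks arise because points are dropped only at rests. Suppose instead that after each insertion we replace $T$ by the vertices of the smallest face of $\operatorname{conv}(T)$ that contains the point nearest to $c$. That nearest point becomes the new target. It is no farther from $c$ than the old target, which also lay in $\operatorname{conv}(T)$.

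Hence $L\le R_0\le2r$ in every dimension, with or without a threshold. This is the familiar length estimate for steepest descent on a strongly convex function. Proposition 2 then bounds every excess by $4\varepsilon r$. We make no claim about the number of iterations of this variant.

**Open questions.** We do not know whether the factor $2^{d+1}$ in Theorem 2 can be replaced by a polynomial in $d$. We also do not know the worst-case length under the implementation's dropping rule in a fixed dimension $d\ge3$.
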